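\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\ind[1]{\mathbf{1}_{#1}}
\newcommand\N{\mathbb{N}}

\begin{document}

\mainmatter

\title{A Short Proof of the Product Form for a Sensor Network with Sender and Receiver Energy Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the energy packet network of Fourneau and Quessette, in which both ends of a transmission spend energy, so that one transition may change four queues. They showed that a non-negative solution of the flow equations gives a product form invariant measure, and that the chain is ergodic if the network is also open and all loads are below one. We give a short elementary proof of both statements. Each transition is read as a walk on the integer lattice that moves one packet at a time. The flow equations then say that every edge of the lattice is crossed equally in its two directions, and global balance follows at once. Irreducibility is obtained by emptying the batteries before the data queues.
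\end{abstract}

\section{Introduction}

In an Energy Packet Network, as developed by Gelenbe and his coauthors \cite{GeMa15,GeCe16}, harvested energy comes in discrete units, the Energy Packets (EPs). They wait in batteries until they leak or are spent on Data Packets (DPs). Fourneau and Quessette \cite{FoQu26} recently proposed a version for wireless sensors where a DP needs one EP to be sent and another to be received. Their main result is that any non-negative solution of a system of flow equations yields a product form invariant measure, which is the steady-state distribution when the network is open and all loads are below one \cite[Theorems 1 and 2]{FoQu26}. Their proof expands the global balance equation, regroups its terms according to which queues are empty, and derives the leftover identity from the flow equations. Irreducibility is established by a case analysis on the energy needed to drain the network.

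Synchronizations that visit several queues in a fixed order go back to the G-networks of Gelenbe \cite{Gele91,Gele93}. The work closest to ours is that of Serfozo and Yang \cite{SeYa98}. They describe a transition as a string of instantaneous increments, obtain the stationary distribution from polynomial traffic equations, and relate these equations to partial balance; see also \cite{BoDi94} for local balance with negative customers. Ordered lists that stop at the first failure are the Domino synchronizations of Fourneau \cite{Four02}. General product form theorems for such chains of events were proved by Chao and Miyazawa \cite{ChMi00} using quasi-reversibility, and by Harrison and Marin \cite{HaMa14} using the Reversed Compound Agent Theorem repeatedly. To go through one of these theories, one must prove a general network theorem and then check its hypotheses on the model.

Here we take from this literature the description of a transition as a list of steps. We also use the fact, which underlies the quasi-reversibility of the M/M/1 queue \cite{Kell79}, that removing a customer multiplies a geometric measure by a constant. Our contribution is to balance the steps on each edge of the lattice, instead of balancing the transitions at each state. On an edge, the equation to be checked is one of the flow equations. Thus the proof has no boundary cases, no leftover identity and no reversed process, and it calls on no earlier product form result. We have not found this argument in the literature. As in the two theorems of \cite{FoQu26}, a solution of the flow equations is assumed to be given. We do not discuss its existence or its computation.

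The paper is organized as follows. Section 2 describes the network and proves the invariance of the product measure, together with a converse. Section 3 deals with ergodicity, and Section 4 contains two small examples.

\section{The model}

The network of \cite{FoQu26} has $n$ cells. Cell $i$ consists of a data queue $D_i$ holding $x_i$ DPs and a battery $E_i$ holding $y_i$ EPs, both unbounded. A state is a vector $z=(\vec X,\vec Y)\in\N^{2n}$. All rates are non-negative, and the routing probabilities satisfy $P_{ii}=0$ and
\begin{equation}\label{routing}
d_i+\sum_j P_{ij}=1 .
\end{equation}
The events of Table~\ref{events} are triggered by independent Poisson processes. For a queue $k$, the step $+k$ adds a packet to $k$ and the step $-k$ removes one. The steps of an event are executed instantaneously, from left to right. If a removal finds its queue empty, the event stops there, and the steps already executed are kept.

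\begin{table}[hbtp]
\caption{The events. Only the last step of a list can be an addition.}\label{events}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Event & Rate & Steps\\
\hline
EP arrival & $\alpha_i$ & $+E_i$\\
EP leakage & $\beta_i$ & $-E_i$\\
DP arrival without energy & $\psi_i$ & $+D_i$\\
DP departure without energy & $\phi_i$ & $-D_i$\\
DP arrival with energy & $\lambda_i$ & $-E_i,\ +D_i$\\
DP departure with energy & $\mu_i d_i$ & $-E_i,\ -D_i$\\
Transmission from $i$ to $j$ & $\mu_i P_{ij}$ & $-E_i,\ -D_i,\ -E_j,\ +D_j$\\
\hline
\end{tabular}
\end{table}

The stopping rule produces the three ways in which a transmission fails in \cite{FoQu26}:
\begin{itemize}
\item if $E_i$ is empty, nothing happens;
\item otherwise, if $D_i$ is empty, the EP of the sender is wasted;
\item otherwise, if $E_j$ is empty, the DP is sent and lost.
\end{itemize}
So the table defines the Markov chain whose global balance equation is Eq.~(2) of \cite{FoQu26}.

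\subsection{Invariant Distribution}

The flow equations are, for all $i$,
\begin{align}
\rho_i&=\frac{\psi_i+\omega_i\lambda_i+\omega_i\Gamma_i}{\phi_i+\omega_i\mu_i},\tag{B1}\\
\omega_i&=\frac{\alpha_i}{\lambda_i+\mu_i+\beta_i+\Gamma_i},\tag{B2}
\end{align}
where $\Gamma_i=\sum_j\rho_j\omega_j\mu_jP_{ji}$. A \emph{solution} is a family of non-negative numbers $\rho_i,\omega_i$ for which the denominators are non-zero and the equations hold.

\begin{theorem}\label{invariant}
For any solution of (B1) and (B2) and any $C>0$, the measure
\begin{equation}\label{product}
\pi(\vec X,\vec Y)=C\prod_i\rho_i^{x_i}\omega_i^{y_i}\qquad(\text{with }0^0=1)
\end{equation}
is invariant, that is, it satisfies the global balance equations.
\end{theorem}

\noindent Proof: Let $e_k$ be the unit vector of queue $k$. Put $r_k=\rho_i$ if $k=D_i$ and $r_k=\omega_i$ if $k=E_i$, so that $\pi(z+e_k)=r_k\pi(z)$.

An event of rate $\nu$, executed from a state $s$, traces a walk of at most four unit steps in $\N^{2n}$. Give this walk the weight $\nu\pi(s)$. Global balance at $z$ says that the walks ending at $z$ have the same total weight as the walks starting at $z$. Only finitely many walks meet $z$, and each of them satisfies
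\begin{equation}\label{walk}
\ind{\text{ends at }z}-\ind{\text{starts at }z}
=\#\{\text{steps into }z\}-\#\{\text{steps out of }z\}.
\end{equation}
Hence it suffices to show that every edge $\{z,z+e_k\}$ is crossed with the same total weight upwards and downwards.

Fix such an edge, an event of rate $\nu$, and a step $\pm k$ in its list. Let $k_1,\dots,k_m$ be the queues of the removals in the list up to and including this step. As all earlier steps are removals, this step can cross the edge only if the walk starts at $z+e_{k_1}+\dots+e_{k_m}$. From that state it does cross, because none of these $m$ removals finds an empty queue. The step therefore contributes the weight
\[
\nu\,r_{k_1}\cdots r_{k_m}\,\pi(z).
\]
Add these contributions over Table~\ref{events}, using (\ref{routing}) to merge the last two rows. The totals, in units of $\pi(z)$, are
\begin{equation}\label{totals}
\begin{array}{l@{\qquad}l@{\qquad}l}
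&\text{upwards}&\text{downwards}\\[2pt]
k=D_i:&\psi_i+\lambda_i\omega_i+\Gamma_i\omega_i&\phi_i\rho_i+\mu_i\omega_i\rho_i\\[2pt]
k=E_i:&\alpha_i&\beta_i\omega_i+\lambda_i\omega_i+\mu_i\omega_i+\Gamma_i\omega_i ,
\end{array}
\end{equation}
where the two terms $\Gamma_i\omega_i$ come from the steps $+D_i$ and $-E_i$ of the transmissions to cell $i$. The entries of the first row are equal by (B1), and those of the second row by (B2). \qed

\subsection{Some properties}

Theorem~\ref{invariant} makes no assumption on the topology or on the size of the loads. The measure $\pi$ can be normalized exactly when all $\rho_i$ and $\omega_i$ are below one. The same count of crossings also gives a converse, which is not needed in the sequel.

\begin{property}
If the measure (\ref{product}) is invariant for some $C>0$ and some $\rho_i,\omega_i\ge0$, then (B1) and (B2) hold with their denominators cleared.
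\end{property}

\noindent Proof: The totals (\ref{totals}) were computed without using the flow equations. Let $\delta_k$ be the upward total minus the downward total for queue $k$. By (\ref{walk}), the inflow minus the outflow at $z$ is
\[
\sum_k\delta_k\left(\pi(z-e_k)\ind{z_k>0}-\pi(z)\right).
\]
Its vanishing at $z=0$ gives $\sum_k\delta_k=0$. Its vanishing at $z=e_k$ then gives $\delta_k=0$. \qed

\medskip
The equation $\sum_k\delta_k=0$ is the leftover identity that is checked separately at the end of Appendix A of \cite{FoQu26}.

\section{Ergodicity}

We use the notion of open network from \cite{FoQu26}. Cell $i$ is a \emph{source} if $\lambda_i+\psi_i>0$, and a \emph{sink} if $\phi_i+d_i>0$. A \emph{path} is a route that a DP can follow: it may have length zero, and each of its arcs $(i,j)$ has $\mu_iP_{ij}>0$. This meaning is implicit in the irreducibility proof of \cite{FoQu26}, and we come back to it in Section 4.

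\begin{definition}[Open network]
The network is open when every cell $i$ satisfies:
\begin{enumerate}
\item $\alpha_i>0$;
\item $\beta_i+\lambda_i+\mu_i>0$;
\item some path leads from a source to $i$;
\item some path leads from $i$ to a sink.
\end{enumerate}
\end{definition}

\begin{lemma}\label{irreducible}
If the network is open and $\phi_i+\mu_i>0$ for all $i$, the chain is irreducible.
\end{lemma}

\noindent Proof: We join any state to $0$ and back, using events of positive rate. By condition 1, an EP can be added to any battery at any moment.
\begin{itemize}
\item From $(\vec X,\vec Y)$ to $0$. If $y_i>0$, condition 2 provides an event that begins with $-E_i$, and it lowers the total number of EPs. So we can empty all the batteries. Suppose then that $x_i>0$. If $\phi_i>0$, let a DP depart without energy. Otherwise $\mu_i>0$: add one EP to $E_i$ and trigger an event from the last two rows of the table at cell $i$. The DP departs, or it is lost because the receiver has no energy. In all cases there is one DP fewer and the batteries are empty again. Repeating this leads to $0$.
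\item From $0$ to $(\vec X,\vec Y)$. By condition 3, we can bring a DP in at a source and carry it to any given cell, supplying just before each event the EPs that it consumes. This leaves the batteries empty. Repeating it leads to $(\vec X,\vec 0)$, and EP arrivals then lead to $(\vec X,\vec Y)$. \qed
\end{itemize}

\begin{theorem}\label{ergodic}
Suppose that the network is open and that (B1) and (B2) have a solution with $\rho_i<1$ and $\omega_i<1$ for all $i$. Then the chain is ergodic, with steady-state distribution
\[
\pi(\vec X,\vec Y)=\prod_i(1-\rho_i)\rho_i^{x_i}\,(1-\omega_i)\omega_i^{y_i}.
\]
\end{theorem}

\noindent Proof: The denominator of (B1) is non-zero, so $\phi_i+\mu_i>0$ and the chain is irreducible by Lemma~\ref{irreducible}. Its rates are bounded, so it does not explode. By Theorem~\ref{invariant}, the probability distribution $\pi$ is invariant. An irreducible non-explosive chain with an invariant probability distribution is positive recurrent, and its law converges to that distribution from every initial state \cite[Theorems 3.5.3 and 3.6.2]{Norr97}. \qed

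\section{Examples}

Both examples have two cells with $P_{12}=d_2=1$. Rates that are not mentioned are zero.

The first one illustrates the balance of an edge. Take $\psi_1=2$, $\mu_1=8$, $\mu_2=4$, $\alpha_1=4$ and $\alpha_2=3$. Then $\rho_i=\omega_i=1/2$ solves the flow equations. The edge $\{z,z+e_{E_2}\}$ is crossed upwards by an EP arrival, with weight $3\pi(z)$. It is crossed downwards by two walks:
\begin{itemize}
\item a departure started at $z+e_{E_2}$, with weight $4\cdot\frac12\,\pi(z)=2\pi(z)$;
\item a transmission started at $z+e_{E_1}+e_{D_1}+e_{E_2}$, with weight $8\cdot\frac18\,\pi(z)=\pi(z)$.
\end{itemize}
It does not matter whether the departure goes on to find a DP in $D_2$. The edges are balanced although the chain is not reversible, since no DP ever moves from cell 2 to cell 1.

The second one shows why paths must use arcs of positive rate. Take $\psi_1=\alpha_i=1$ and $\phi_i=\beta_i=2$, so that $\mu_1=0$. The flow equations have the solution $\rho_1=\omega_i=1/2$, $\rho_2=0$. This network would be open if an arc only required $P_{ij}>0$. Yet no DP can enter cell 2, and the chain is reducible.

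Under this weaker definition, Theorem~\ref{ergodic} remains true on the set of states reachable from $0$. Indeed, the first half of the proof of Lemma~\ref{irreducible} uses no path, so $0$ is still reachable from every state. The set is therefore the only closed communicating class. All other states are transient, so the invariant probability $\pi$ is carried by this class, and the proof of Theorem~\ref{ergodic} applies to it.

\section{Conclusion}

The flow equations of this network are detailed balance equations for the unit steps that make up its transitions, and this accounts for the product form. The count of crossings used only the fact that each event is a finite list of removals followed by at most one addition. For any finite family of such events, the same count gives one flow equation per queue, and each non-negative solution gives a product form invariant measure.

\end{document}
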